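# A Short Proof of the Recovery Bounds for Two Square-Root Based Penalized Estimators in Poisson Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rajwade and Gurumoorthy stated bounds of order $s(\log m)^2/I$ on the squared relative error of two penalized estimators for Poisson compressed sensing. We give one elementary proof of both bounds, with the same regularization parameters and the same probability. A coin-tossing argument controls the Euclidean norm of the stabilized noise. Both estimators obey the same quadratic inequality, from which the bounds follow in two short cases. The proof needs no gradient estimate, no restricted strong convexity and no lower bound on the intensity. Separately, we show how the bias of the square root affects the constant in the bounds.

*Keywords:* Compressed sensing, Poisson noise, Variance stabilization, Symmetrization, Restricted eigenvalue condition

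## 1. Introduction

A photon-counting compressive camera observes a non-negative signal $x=\Psi\theta\in\mathbb R^m$, with $\Psi$ orthonormal and $\theta$ sparse, through $N\le m$ Poisson counts. Its sensing matrix must be non-negative and cannot create flux. The usual model, due to [2], is

$$\Phi=\frac{1}{2\sqrt N}\widetilde\Phi+\frac1{2N}\mathbf 1_{N\times m},\qquad \widetilde\Phi_{ij}=\pm\frac1{\sqrt N}, \tag{1}$$

so that $\Phi_{ij}\in\{0,1/N\}$. Square roots of Poisson counts have nearly constant variance [3], which suggests fitting the data on the square-root scale. Two estimators of this type are analyzed in [1], whose main results are its Theorems 3 and 6.

**Problem statement:** Fix $m\ge2$ and a non-zero matrix $\Phi$ as in Eqn. 1, and put $A\triangleq\Phi\Psi$. We observe independent counts $y_i\sim\text{Poisson}(\lambda_i)$, where $\lambda\triangleq A\theta$. The task is to prove the error bounds of [1] for the recovery of $\theta$.

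**Contributions:**

1. Theorem 4 proves Theorems 3 and 6 of [1] together, with an explicit constant and fewer hypotheses. Its proof uses three short lemmas and quotes no concentration or M-estimation theorem.
2. Propositions 5 and 6 examine how the constant depends on $N$. Neither is used to prove Theorem 4.

Sec. 2 states the results and relates them to earlier work, and Sec. 3 concludes. All proofs are in the appended supplemental material. Table 1 fixes the notation.

| Symbol | Meaning |
|---|---|
| $I$ | Signal intensity, $I=\lVert x\rVert_1>0$ |
| $S$ | A set of $s$ indices containing the support of $\theta$ |
| $a^*$ | $\max_{i,j}\lvert A_{ij}\rvert$ |
| $t$ | $\tau\log m$, where $\tau>0$ is arbitrary |
| $v_i,\ \bar v$ | $v_i=\lambda_iE[1/(4y_i+1)]$ and $\bar v=\sum_iv_i$ |
| $\xi_i$ | Stabilized noise, $\sqrt{y_i}-\sqrt{\lambda_i}$ |
| $\eta_i$ | Centered noise, $\sqrt{y_i}-E\sqrt{y_i}$ |
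| $b_i$ | Bias, $\sqrt{\lambda_i}-E\sqrt{y_i}$, so that $\xi=\eta-b$ |

Table 1: Notation

## 2. Theory

### 2.1. The Two Estimators

Let $\theta^*$ be any minimizer of $L(\vartheta)+\rho\|\vartheta\|_1$ subject to $\Psi\vartheta\succeq0$ and $\|\Psi\vartheta\|_1=I$. With $A^i$ denoting the $i$th row of $A$, the two choices in [1] are

$$\text{VST-1:}\quad L(\vartheta)=\sum_i\big(\sqrt{y_i}-\sqrt{A^i\vartheta}\big)^2,\qquad \rho=\frac{4ta^*}{\sqrt{CI}},$$

$$\text{VST-2:}\quad L(\vartheta)=\sum_i\big(\sqrt{y_i}-\sqrt{A^i\vartheta}\big)^2\big(2\sqrt{A^i\vartheta}+\sqrt{y_i}\big),\qquad \rho=4ta^*.$$

Here $C>0$. In [1] it is assumed that $\lambda_i\ge CI$ for all $i$, which forces $C\le1/N$. To treat both estimators at once, we write

$$\Delta\triangleq\theta^*-\theta,\qquad \alpha\triangleq\begin{cases}a^*/\sqrt C&\text{for VST-1},\\ a^*\sqrt N/3&\text{for VST-2},\end{cases}\qquad r\triangleq\frac{4t\alpha}{\sqrt I}.$$

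### 2.2. Theoretical Guarantees: Preliminaries

**Definition D1:** The restricted eigenvalue condition (REC) holds with constant $\gamma>0$ if

$$\|\widetilde\Phi\Psi u\|_2^2\ge\gamma\|u\|_2^2\quad\text{for all }u\in\mathbb C\triangleq\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}.\ ■$$

Definition D2 of [1] divides the left side by $m$, so its constant is $\gamma_s=\gamma/m$.

The failure probability in both theorems of [1] is

$$\delta(t)\triangleq4m\Big(1+\frac t{2\bar v}\Big)^{-t/2}=4\exp\Big(-\frac{\log m}2\Big[\tau\log\Big(\frac{\tau\log m}{2\bar v}+1\Big)-2\Big]\Big).$$

If $\bar v=0$, then $\xi=\eta=b=0$ and we set $\delta=0$. All noise estimates are then trivial, so their proofs assume $\bar v>0$.

### 2.3. Theoretical Guarantees for the Estimators

#### 2.3.1. Analysis of the Noise

Given the sum of two independent copies of a Poisson variable, their difference is a sum of random signs. This yields the first lemma, and Markov's inequality then yields the second.

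**Lemma 1:** For every $i$ and every real $u$,

$$Ee^{u\eta_i}\le e^{6v_i(\cosh u-1)}.$$

Moreover, $b_i\ge0$ and $b_i^2\le b_i\sqrt{\lambda_i}\le\min\{1/2,\,3v_i\}$. ■

**Lemma 2:** If $\delta(t)<1$, then $P(\|\xi\|_2>5t/2)\le\delta(t)/(2m)$. ■

#### 2.3.2. Analysis of VST-1 and VST-2

The next lemma is deterministic. It is the only step towards Theorem 4 that involves the form of $L$.

**Lemma 3:** For either estimator, there is a vector $h\in\mathbb R^N$ with $\|\widetilde\Phi\Psi\Delta\|_2\le4\sqrt I\,\|h\|_2$ and

$$\|h\|_2^2\le2\langle\xi,h\rangle+r\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).\ ■ \tag{2}$$

**Theorem 4** (Theorems 3 and 6 of [1])**:** Assume the REC. For either estimator and every $\tau>0$, with probability at least $1-\delta(t)$,

$$\frac{\|\theta^*-\theta\|_2^2}{I^2}\le\frac{C_2(\log m)^2s}{I}, \tag{3}$$

where

$$C_2=\tau^2\max\Big\{\frac{20}{\sqrt\gamma}+\frac{64\alpha}\gamma,\ \frac{25}{8\alpha}\Big\}^2.$$

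If $s\ge2$, and $C\le1/N$ in the case of VST-1, then $C_2\le(N/m)^2(234\,\tau\alpha/\gamma_s)^2$. ■

The theorems in [1] leave $C_2$ unspecified. Substituting Lemmas 1 and 4 of that paper into its Theorem T1 gives

$$C_2=(192\sqrt2\,\tau\alpha/\gamma_s)^2\ \text{ for VST-1},\qquad C_2=(288\,\tau\alpha/\gamma_s)^2\ \text{ for VST-2}. \tag{4}$$

The last bound in Theorem 4 is smaller than both.

#### 2.3.3. Dependence on the Number of Measurements

This comparison uses the normalization $\gamma_s=\gamma/m$ printed in [1]. The discussion in [1] of bounds that stay constant in $N$ suggests a stronger reading, namely Eqn. 4 with $\gamma$ in place of $\gamma_s$. Theorem 4 gives that value of $\sqrt{C_2}$ only up to a factor $N$. Lemma 1 recovers the stronger constant when the bias is small.

**Proposition 5:** Put $c=1$ for VST-1 and $c=3$ for VST-2, and suppose that $\|b\|_1\le t/(4c)$. For VST-1, also make the two remaining assumptions of [1, Theorem 3]: $\lambda_i\ge CI$ for all $i$, and restricted strong convexity (RSC), in the form

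$$L(\theta^*)-L(\theta)-\langle\nabla L(\theta),\Delta\rangle\ge\frac{\gamma\|\Delta\|_2^2}{16\sqrt2\,I}\quad\text{if }\Delta\in\mathbb C.$$

Then, outside an event of probability at most $\delta(t/c)$, Eqn. 3 holds with $C_2=(96\sqrt2\,\tau\alpha/\gamma)^2$. ■

Without a condition on the bias, the stronger reading is false for both estimators.

**Proposition 6:** Let $N\to\infty$ through multiples of 4, with $m=N^2$, $s=2$, $\tau=\sqrt N$ and $I=3N\mu$, where $\sqrt N\le\mu=o(N/(\log m)^2)$. There are instances with the following properties:

- The REC holds, $\lambda_i\ge CI$ for all $i$, $\tau\alpha/\gamma=O(1)$, and $\delta(t)\to0$.
- With probability tending to 1, RSC holds and both estimators have $\|\Delta\|_2\ge N/114$.

Hence the constant in Eqn. 3 must be at least of order $N/(\mu(\log m)^2)$, which tends to infinity. ■

### 2.4. Discussion and Comparisons with Previous Work

1. *Comparison with the original proof:* The only earlier proof we know is that of [1]. We rely on its description in the main text, as we did not have the supplement. For each estimator, it establishes RSC and bounds $\|\nabla L\|_\infty$ using a Poisson square-root inequality from [4] and a one-sided Bernstein bound. It then applies the cone lemma and the general theorem of [5]. Theorem 4 uses none of these steps. In particular, it does not need $\Delta\in\mathbb C$, because outside the cone the penalty itself bounds the error.

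2. *Hypotheses:* Theorem 4 drops the RSC assumption and the lower bounds on $\lambda_i$ and $I$. The statement of [1, Theorem 6] has an extra factor $I$ in the Poisson mean. We treat it as a misprint and follow Eqns. 4 and 6 of that paper.

3. *The bias condition:* The choices recommended in [1] are $\tau$ of order $N$ for VST-1 and of order $\sqrt N$ for VST-2. By Lemma 1, the bias condition is automatic for VST-1 when $\tau=N$ and $m\ge17$. When $\tau=\sqrt N$, it holds for both estimators if $\min_i\lambda_i\ge36N/(\log m)^2$. Proposition 6 shows that this threshold has the right order. It also shows that the gradient bounds in Lemmas 2 and 5 of [1] cannot hold in their stated generality, since they would imply the bound of Proposition 5 in that example.

4. *A limitation of Proposition 5:* For VST-2 it has $\delta(t/3)$ in place of $\delta(t)$, because the gradient carries a factor 3. Tripling $\rho$ restores $\delta(t)$ and triples the bound on $\|\Delta\|_2$. We do not claim that this loss is necessary. Theorem 4 has no such loss.

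5. *Sources of the deterministic ideas:* The use of $\|\xi\|_2$, and of the intensity constraint to pass from $\Phi$ to $\widetilde\Phi$, appears in [6] for a constrained estimator. Eqn. 2 is a version of the basic inequality for the LASSO [7, 8], and the last step of Proposition 5 is the standard argument of [5, 7]. For the linear LASSO, bounds in terms of the Euclidean norm of the noise appear in [9]. A deterministic restricted eigenvalue argument for penalties too small for the usual cone argument appears in [10, Sec. 3.1].

6. *Sources of the probabilistic ideas:* Conditioning two Poisson counts on their sum is classical [11], as is the use of random signs for self-normalized sums [12]. Lemma 1 combines them into an elementary substitute, with different constants, for the inequality in [4]. The closest results to Lemma 2 that we know are the mean and variance bounds for $\|\xi\|_2$ in [6] and the multinomial Hellinger bound in [13, Lemma 4].

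## 3. Conclusion

Both recovery bounds of [1] follow from one estimate of $\|\sqrt y-\sqrt\lambda\|_2$ and one quadratic inequality, at every intensity. A constant that stays bounded in $N$ additionally requires control of the bias of the square root. It would be interesting to know whether a bias-corrected transform removes this requirement.

## Supplemental Material

### S1. Proof of the Main Theorem

**Proof of Lemma 1.** Drop the index $i$. Let $y'$ be an independent copy of $y$, and put $n=y+y'$ and $Z=\sqrt y-\sqrt{y'}$. If $n=0$, then $Z=0$. Conditionally on a value $n\ge1$, the count $y$ is Binomial$(n,1/2)$, so $y-y'$ is a sum of $n$ independent random signs. Since $|Z|\le|y-y'|/\sqrt n$, we get

$$E[Z^2\mid n]\le1,\qquad E[\cosh(uZ)\mid n]\le\cosh^n(u/\sqrt n)\le\min\{e^{u^2/2},\cosh^nu\}.$$

Put $\omega=\min\{1,2\lambda\}$. Jensen's inequality gives $v\ge\lambda/(4\lambda+1)\ge\omega/6$. We also have $u^2/2\le\cosh u-1$ and $E\cosh^nu=e^{2\lambda(\cosh u-1)}$. By Jensen's inequality in $y'$ and the symmetry of $Z$,

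$$Ee^{u\eta}\le Ee^{uZ}=E\cosh(uZ)\le e^{\omega(\cosh u-1)}\le e^{6v(\cosh u-1)}.$$

Finally, $0\le b\le\sqrt\lambda$, and

$$b\sqrt\lambda\le\lambda-(E\sqrt y)^2=\tfrac12EZ^2\le\tfrac12P(n\ge1)\le\tfrac\omega2\le\min\{\tfrac12,3v\}.\ ■$$

**Proof of Lemma 2.** Let $\beta=\frac12\log(1+t/(2\bar v))$, so that $\delta(t)=4me^{-\beta t}$. Comparing Taylor coefficients shows that $\cosh\beta-1\le\frac\beta4(e^{2\beta}-1)=\beta t/(8\bar v)$. That is,

$$6\bar v(\cosh\beta-1)\le3\beta t/4. \tag{5}$$

The function $z\mapsto\log\cosh\sqrt z$ vanishes at 0 and has the decreasing derivative $\tanh(\sqrt z)/(2\sqrt z)$, so it is subadditive. By independence, Lemma 1 and Eqn. 5,

$$E\cosh(\beta\|\eta\|_2)\le\prod_iE\cosh(\beta\eta_i)\le e^{3\beta t/4}.$$

Markov's inequality now gives $P(\|\eta\|_2>7t/4)\le2e^{-\beta t}=\delta(t)/(2m)$.

Since $\delta(t)<1$, we have $2<\log(4m)<\beta t\le t^2/(4\bar v)$. Hence $\|b\|_2^2\le3\bar v<3t^2/8<(3t/4)^2$. The claim follows from $\xi=\eta-b$. ■

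**Proof of Lemma 3.** Put $p_i=\sqrt{A^i\theta}$, $q_i=\sqrt{A^i\theta^*}$ and $d_i=q_i^2-p_i^2$. Both $\Psi\theta$ and $\Psi\theta^*$ are non-negative with sum $I$. Eqn. 1 therefore gives

$$0\le p_i,q_i\le M\triangleq\sqrt{I/N},\qquad d=A\Delta=\frac{\widetilde\Phi\Psi\Delta}{2\sqrt N}.$$

Since $\theta$ is feasible and supported on $S$,

$$L(\theta^*)-L(\theta)\le\rho\big(\|\theta\|_1-\|\theta^*\|_1\big)\le\rho\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big). \tag{6}$$

For VST-1, take $h=q-p$. The left side of Eqn. 6 is $\|\xi-h\|_2^2-\|\xi\|_2^2$, and $\rho=r$. This is Eqn. 2.

For VST-2, take $h=d/(2M)$. The $i$th term of $L(\theta^*)$ expands to $2q_i^3-3\sqrt{y_i}\,q_i^2+y_i^{3/2}$, and likewise for $L(\theta)$. Substituting $\sqrt{y_i}=p_i+\xi_i$ gives

$$L(\theta^*)-L(\theta)=\sum_i(q_i-p_i)^2(2q_i+p_i)-3\langle\xi,d\rangle\ \ge\ 3M\big(\|h\|_2^2-2\langle\xi,h\rangle\big). \tag{7}$$

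The inequality holds because $3(p_i+q_i)^2=p_i(3p_i+q_i)+q_i(5p_i+3q_i)\le4M(p_i+2q_i)$. As $\rho=3Mr$, Eqn. 2 follows.

In both cases $|h_i|\ge|d_i|/(2M)$, so $\|\widetilde\Phi\Psi\Delta\|_2=2\sqrt N\|d\|_2\le4\sqrt I\|h\|_2$. ■

**Proof of Theorem 4.** We may assume $\delta(t)<1$. By Lemma 2, it suffices to work on the event $\|\xi\|_2\le5t/2$.

*Case 1: $\Delta\in\mathbb C$.* The REC and Lemma 3 give $\|\Delta\|_2\le4\sqrt{I/\gamma}\,\|h\|_2$. By Eqn. 2 and the Cauchy–Schwarz inequality,

$$\|h\|_2^2\le5t\|h\|_2+r\sqrt s\,\|\Delta\|_2\le\big(5t+16t\alpha\sqrt{s/\gamma}\big)\|h\|_2.$$

Therefore $\|\Delta\|_2\le t\sqrt I\,\big(20/\sqrt\gamma+64\alpha\sqrt s/\gamma\big)$.

*Case 2: $\Delta\notin\mathbb C$.* Now $\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\ge\frac12\|\Delta\|_1\ge\frac12\|\Delta\|_2$, and Eqn. 2 gives

$$\tfrac r2\|\Delta\|_2\le2\langle\xi,h\rangle-\|h\|_2^2\le\|\xi\|_2^2\le25t^2/4.$$

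Therefore $\|\Delta\|_2\le25t\sqrt I/(8\alpha)$.

Since $s\ge1$ and $t=\tau\log m$, Eqn. 3 holds in both cases.

For the last assertion, choose a unit vector $u$ supported on two indices of $S$ such that the entries of $\Psi u$ sum to zero. Then

$$\gamma\le\|\widetilde\Phi\Psi u\|_2^2=4N\|Au\|_2^2\le8N^2(a^*)^2\le72N\alpha^2.$$

Thus $20/\sqrt\gamma\le170\sqrt N\alpha/\gamma$ and $25/(8\alpha)\le225N\alpha/\gamma$. Hence $\sqrt{C_2}\le234N\tau\alpha/\gamma$, where $\gamma=m\gamma_s$. ■

### S2. Proofs of the Additional Results

**Proof of Proposition 5.** Put $t'=t/c$, and fix $w\in\mathbb R^N$ with $\|w\|_\infty\le1$. Define $\beta$ as above, with $t'$ in place of $t$. Lemma 1 and Eqn. 5 give $Ee^{\pm\beta\langle w,\eta\rangle}\le e^{3\beta t'/4}$. Hence, except with probability at most $\delta(t')/(2m)$,

$$|\langle w,\xi\rangle|\le7t'/4+\|b\|_1\le2t'.$$

Let $g=-\nabla L(\theta)$. Its coordinates are $\sum_iA_{ij}\xi_i/p_i$ for VST-1 and $3\sum_iA_{ij}\xi_i$ for VST-2. Each has the form $\frac\rho{4t'}\langle w,\xi\rangle$ with $\|w\|_\infty\le1$. By a union bound, $\|g\|_\infty\le\rho/2$ except with probability at most $\delta(t')$.

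Put $D=L(\theta^*)-L(\theta)+\langle g,\Delta\rangle$. Expanding gives $D=\sum_i\sqrt{y_i/\lambda_i}\,h_i^2$ for VST-1, and Eqn. 7 gives $D\ge3M\|h\|_2^2$ for VST-2. By Eqn. 6,

$$0\le D\le\tfrac\rho2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big),$$

so $\Delta\in\mathbb C$. Using RSC for VST-1, and Lemma 3 with the REC for VST-2, we obtain

$$\frac\rho r\cdot\frac{\gamma\|\Delta\|_2^2}{16\sqrt2\,I}\le D\le\frac{3\rho}2\sqrt s\,\|\Delta\|_2.$$

Thus $\|\Delta\|_2\le96\sqrt2\,t\alpha\sqrt{sI}/\gamma$. ■

The formula for $D$ and Lemma 3 also show that RSC holds for VST-1 whenever $y_i\ge\lambda_i/2$ for all $i$. By the Poisson Chernoff bound, this fails with probability at most $\sum_ie^{-\lambda_i/8}$.

**Proof of Proposition 6.** *Construction.* Let $\Psi$ be the identity and $\theta=N\mu(1,2,0,\dots,0)$. Choose disjoint sets $G_1,G_2$ of $N/4$ rows each. Let the first two entries of a row of $N\Phi$ be $(1,0)$ on $G_1$, $(0,1)$ on $G_2$, and $(1,1)$ elsewhere. The first two columns of $\widetilde\Phi$ are then orthogonal.

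Fill the other columns with independent random signs. By Hoeffding's inequality, all inner products of distinct columns of $\widetilde\Phi$ are at most $1/64$ in modulus, except with probability at most $m^2e^{-N/8192}\to0$. Fix such a matrix. For $u\in\mathbb C$ we have $\|u\|_1^2\le32\|u\|_2^2$, so

$$\|\widetilde\Phi u\|_2^2\ge\|u\|_2^2-\|u\|_1^2/64\ge\|u\|_2^2/2.$$

We may therefore take $\gamma=1/2$. Also $a^*=1/N$ and $\lambda_i\in\{\mu,2\mu,3\mu\}$, so $C=1/(3N)$ is admissible and $\tau\alpha/\gamma=O(1)$. Since $v_i\le\lambda_iE[1/(y_i+1)]\le1$, we have $\bar v\le N$, and hence $\delta(t)\to0$. RSC fails with probability at most $Ne^{-\mu/8}\to0$.

*Lower bound.* On $G_k$ we have $\lambda_i=k\mu$. We use the expansion $E\sqrt y=\sqrt\lambda-(1+o(1))/(8\sqrt\lambda)$ for $y\sim\text{Poisson}(\lambda)$ as $\lambda\to\infty$ [3]. The average of $\sqrt{y_i}$ over $G_k$ has variance at most $2/N=o(1/\mu)$, by the proof of Lemma 1. By Chebyshev's inequality, this average equals

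$$\sqrt{k\mu}\,\Big(1-\frac{1+o_P(1)}{8k\mu}\Big), \tag{8}$$

where $o_P(1)$ denotes a term tending to zero in probability.

Suppose that $\|\Delta\|_1\le N/40$. Then $\theta_1^*,\theta_2^*>0$, so mass can be moved in either direction between these two coordinates. The penalty is constant on the feasible set, so the derivative of $L$ in this direction vanishes. Consequently the averages of $f_i$ over $G_1$ and $G_2$ coincide, where $f_i=1-\sqrt{y_i}/q_i$ for VST-1 and $f_i=q_i-\sqrt{y_i}$ for VST-2.

On the other hand, $|q_i^2-\lambda_i|\le1/40$. Uniformly on $G_k$, this gives

$$q_i=\sqrt{k\mu}\,\Big(1+\frac{e_i}{8k\mu}\Big),\qquad |e_i|\le0.1+o(1).$$

By Eqn. 8, the average of $f_i$ over $G_k$ is $F_k/(8k\mu)$ for VST-1 and $F_k/(8\sqrt{k\mu})$ for VST-2, where $|F_k-1|\le0.1+o_P(1)$. Equality of the averages requires $F_2/F_1=2$ or $\sqrt2$ respectively. Since $1.1/0.9<\sqrt2$, this has probability tending to zero.

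Thus $\|\Delta\|_1>N/40$ with probability tending to 1. The entries of $\Delta$ sum to zero and are non-negative off $S$, so $\|\Delta\|_1\le2\|\Delta_S\|_1\le2\sqrt2\|\Delta\|_2$. Hence $\|\Delta\|_2\ge N/114$. ■

## References

[1] A. Rajwade, K. S. Gurumoorthy, Two penalized estimators based on variance stabilization transforms for sparse compressive recovery with Poisson measurement noise, Signal Processing (2021).

[2] M. Raginsky, R. Willett, Z. Harmany, R. Marcia, Compressed sensing performance bounds under Poisson noise, IEEE Trans. Signal Processing 58 (8) (2010) 3990–4002.

[3] F. J. Anscombe, The transformation of Poisson, binomial and negative-binomial data, Biometrika 35 (1948) 246–254.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

[5] S. Negahban, P. Ravikumar, M. Wainwright, B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, Statistical Science 27 (4) (2012).

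[6] D. Garg, P. Bohra, K. S. Gurumoorthy, A. Rajwade, Reconstruction error bounds for compressed sensing under Poisson or Poisson-Gaussian noise using variance stabilization transforms, arXiv:1707.00475.

[7] P. Bickel, Y. Ritov, A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Annals of Statistics 37 (4) (2009).

[8] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, 2011.

[9] S. Foucart, E. Tadmor, M. Zhong, On the sparsity of LASSO minimizers in sparse data recovery, arXiv:2004.04348.

[10] P. C. Bellec, The Lasso error is bounded iff its active set size is bounded away from n in the proportional regime, arXiv:2501.02601.

[11] J. Przyborowski, H. Wilenski, Homogeneity of results in testing samples from Poisson series, Biometrika 31 (1940) 313–323.

[12] B. Efron, Student's t-test under symmetry conditions, J. Amer. Statist. Assoc. 64 (1969) 1278–1302.

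[13] J. Mourtada, Estimation of discrete distributions in relative entropy, and the deviations of the missing mass, arXiv:2504.21787.
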